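# Characterizing the Efficiency Attainable by a Single Set of Weights for Regression Analyses with Two-Phase Samples under Complex Survey Designs

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Calibrating second-phase weights on score functions improves regression estimates, but each regression needs its own weights, whereas a survey usually releases one set. This paper determines what one set can achieve. Call weights harmless if, asymptotically, they estimate the total of no bounded variable worse than the design weights do. We prove a complete class theorem for any first-phase design and any sub-Gaussian second-phase design with inclusion probabilities bounded below. Harmless weights, however they depend on the data, are asymptotically no better than the optimal regression estimator on some fixed $o(n)$ auxiliary variables, simultaneously for all bounded variables. Conversely, every such regression estimator is matched by positive weights uniformly close to the design weights. Hence one set of weights can replace score calibration in a whole family of regressions if and only if the Kolmogorov width of their score functions vanishes at some dimension $o(n)$. For nondegenerate designs we also determine the finite-sample cost of a single set, for every family, up to a logarithmic factor. For regressions on $q\ge2$ out of $p$ first-phase variables, the sharp conditions are $p^2=o(n)$ for linear models and $p^q=o(n)$ for logistic models.

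**Keywords**: Calibration, Complete class, Kolmogorov width, Multipurpose weights, Score functions, Two-phase design.

## 1 INTRODUCTION

Health surveys often measure an expensive covariate only in a subsample. Weight calibration (Deville and Särndal, 1992) can recover information from the rest of the sample. For regression coefficients, the useful auxiliary variables are approximations to the influence functions (Breslow et al., 2009). Wang (2023) developed this approach for complex designs in both phases, including designs that pool survey cycles. That method calibrates on the score functions of a regression in which the expensive covariate is replaced by a prediction. Later developments include Lu and Wang (2026) and Chen et al. (2026).

These weights change whenever the outcome or a covariate changes. Survey practice rests instead on one set of weights for all users and all variables (Särndal, 2007), including variables linked to the file later. The question is therefore whether the gains from score calibration can be built into the released weights.

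Existing results give sufficient conditions for particular procedures. Chan and Yam (2014) calibrate simultaneously on a fixed number of working models. Ridge calibration relaxes a large set of constraints (Bardsley and Chambers, 1984; Rao and Singh, 1997). Cardot et al. (2017) calibrate on $k$ principal components when $k^3/n\to0$; see also Ta et al. (2020) and Chauvet and Goga (2022). Under complete randomization, debiased regression adjustment allows $k=o(n)$ (Lu et al., 2023; Zhao et al., 2024), with no guarantee of positive weights. At the design stage, Harshaw et al. (2024) study a related trade-off between balance and robustness. To our knowledge, no earlier result describes what arbitrary weights can achieve for many analyses at once.

The main contribution of this paper is such a description (Theorem 1). Its impossibility part covers weights that are nonlinear, randomized, negative or dependent on second-phase measurements. Its constructive part gives positive weights, with no leverage or eigenvalue condition on the auxiliary variables. From it we obtain a necessary and sufficient condition for one set of weights to replace score calibration (Theorem 2). We also give the finite-sample cost (Theorem 3) and sharp thresholds for linear and logistic models (Theorem 4). Proofs are in the Supplementary Materials below.

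## 2 NOTATION AND MODEL

Let $s_1=\{1,\dots,n\}$ be a first-phase sample with weights $w_{1,i}$, drawn by any design. We condition on $s_1$ and treat the values of all variables in $s_1$ as fixed. Let $\delta_i$ indicate membership in the second-phase sample $s_2$, and write
$$\pi_i=E\delta_i,\qquad \xi=\delta-\pi,\qquad \Gamma=E\xi\xi^T,\qquad w_i=w_{1,i}/\pi_i .$$
All weights are rescaled by a common constant so that $\max_i w_i=1$. Limits are taken as $n\to\infty$. We use two conditions on the second phase, with fixed constants $\pi_0>0$ and $\kappa\ge1$.

(C.1) $\pi_i\ge\pi_0$ for all $i$.

(C.2) $E\exp(\lambda^T\xi)\le\exp(\kappa\|\lambda\|^2/2)$ for all $\lambda\in\mathbb R^n$.

Condition (C.2) implies $\Gamma\preceq\kappa I$. It covers both designs of Wang (2023).

**Type I Two-Phase Sample Design** Individuals are subsampled from $s_1$. Condition (C.2) holds whenever the $\delta_i$ are negatively associated: split $\lambda$ into its positive and negative parts, and apply the Cauchy–Schwarz inequality and Hoeffding's lemma. This includes Poisson, stratified simple random, conditional Poisson and Sampford sampling (Joag-Dev and Proschan, 1983; Brändén and Jonasson, 2012).

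**Type II Two-Phase Sample Design** Several cycles are pooled to form $s_1$, and some of them form $s_2$. Suppose the cycles are independent replicates of one stratified design whose primary sampling units (PSUs) are drawn with replacement. Given the pooled sample without its cycle labels, $s_2$ is a stratified simple random sample of PSUs. If each PSU contributes at most $m$ individuals, (C.2) holds with $\kappa=m$.

### 2.1 Weights

A set of weights is $\{F_iw_i,\ i\in s_2\}$, where the factors $F_i$ are arbitrary real random variables. Put
$$a_i=\delta_i(F_i-1),\qquad e=\xi+a .$$
For a variable with values $u_i/w_i$, the weighted $s_2$ total minus the weighted $s_1$ total is $e^Tu$. We measure this error by the truncated risk
$$R_t(F,u)=E\min\{(e^Tu)^2/n,\ t\}.$$
Truncation ensures that our lower bounds are not caused by rare large errors. For a subspace $L\subset\mathbb R^n$ define
$$V(u)=\frac{u^T\Gamma u}{n},\qquad V(u\mid L)=\min_{l\in L}V(u-l). \tag{2.1}$$
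These are the scaled variances of the direct estimator and of the optimal regression estimator on $L$ with known coefficients (Montanari, 1987).

The factors are **harmless** if, for every $t$,
$$\limsup_n\ \sup_{u\in[-1,1]^n}\{R_t(F,u)-V(u)\}\le0. \tag{2.2}$$
They are **stable** if $\|a\|^2=o_p(n)$. By scaling, $[-1,1]^n$ can be replaced by any fixed cube in (2.2) and in Theorem 1.

### 2.2 Regression Analyses

Let $X_2$ be observed only in $s_2$, and let $X_2^*$ be a prediction of it that is fixed given $s_1$. Let $\mathcal A$ be a family of analyses, of any size and possibly changing with $n$. An analysis $\alpha\in\mathcal A$ specifies a first-phase outcome $y_i$, covariates $x_i=(1,x_{1,i}^T,x_{2,i})^T$, and a mean function $\mu$, either expit or the identity. Its score function is
$$U_i(\beta)=\{y_i-\mu(x_i^T\beta)\}x_i .$$

The infeasible first-phase estimator $\tilde\beta$ solves $\sum_{s_1}w_{1,i}U_i(\beta)=0$. The estimator $\hat\beta^F$ solves $\sum_{s_2}F_iw_iU_i(\beta)=0$. If there are several roots we take one nearest to $\tilde\beta$, and if there is none the error is infinite. The first-phase design determines the error of $\tilde\beta$, which is common to all methods, so we compare methods through $\hat\beta^F-\tilde\beta$.

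Let $v_i$ be the fitted score of the same regression in $s_1$ with $X_2^*$ in place of $X_2$. Write $J=n^{-1}\sum_{s_1}w_{1,i}\mu'(x_i^T\tilde\beta)x_ix_i^T$.

(C.3) The quantities $1/w_i$, $\dim\beta$, $|y_i|$, $\|x_i\|$, $\|\tilde\beta\|$ and $\|J^{-1}\|$ are bounded uniformly in $n$, $i$ and $\alpha$, also when $X_2^*$ replaces $X_2$. The matrices $n^{-1}\sum_{s_1}w_{1,i}v_iv_i^T$ have uniformly bounded inverses.

For a unit vector $c$, define $h,l\in\mathbb R^n$, which depend on $(\alpha,c)$, by
$$h_i=w_ic^TJ^{-1}U_i(\tilde\beta),\qquad l_i=w_iv_i^T\Big(\sum_jw_{1,j}v_jv_j^T\Big)^{-1}\sum_j\pi_jv_jh_j. \tag{2.3}$$
Calibrating on $v_i$ with the chi-squared distance gives the estimator of Wang (2023), which satisfies
$$c^T(\hat\beta^{(calib)}-\tilde\beta)=\xi^T(h-l)/n+o_p(n^{-1/2}) \tag{2.4}$$
(Supplementary Materials A.4). We therefore call one set of factors **efficient for $\mathcal A$** if, for every $t$,
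$$\limsup_n\ \sup_{\alpha,c}\Big(E\min\big[n\{c^T(\hat\beta^F-\tilde\beta)\}^2,\ t\big]-V(h-l)\Big)\le0 .$$

## 3 THE EFFICIENCY ATTAINABLE BY A SINGLE SET OF WEIGHTS

### 3.1 A Complete Class Theorem

**Theorem 1.** *Assume (C.1) and (C.2).*

*(i) Harmless factors are stable. For any stable factors there are nonrandom subspaces $L_n$ with $\dim L_n=o(n)$ such that*
$$\lim_{t\to\infty}\ \liminf_n\ \inf_{u\in[-1,1]^n}\{R_t(F,u)-V(u\mid L_n)\}\ge0. \tag{3.1}$$

*(ii) For any subspaces $L_n$ with $\dim L_n=o(n)$ there are factors, determined by $\delta$, the design and $L_n$, such that $\max_i|F_i-1|\to0$ and*
$$\limsup_n\ \sup_{u\in[-1,1]^n}\{E(e^Tu)^2/n-V(u\mid L_n)\}\le0. \tag{3.2}$$
*In particular, these factors are harmless.*

In (i), one subspace accounts for all gains on all variables. Thus choosing constraints after seeing $s_2$, or sacrificing a random few analyses to help the others, achieves nothing that a fixed subspace cannot.

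A bound on design effects cannot replace (C.2) in (ii). Divide $n=r^2$ units into $r$ equal groups, omit one group at random, and sample the other units independently with probability $1/2$. Then $\Gamma\preceq I/2$. Let $L_n$ be spanned by the group indicators, and let $u\in L_n$ have independent random signs on the groups. Whatever the weights, the omitted group forces $|e^Tu|\ge(r-1)/2$ with probability at least $1/2$, although $V(u\mid L_n)=0$.

### 3.2 Construction of the Weights

The weights imitate a regression estimator with error $\xi^T(I-H)u$. That estimator is infeasible because $Hu$ involves unsampled values. Suppose
$$\|H\|\le\Lambda,\qquad \|H\|_{HS}^2\le\Lambda^2k,\qquad \Lambda\ge1,\quad 0<k\le n,$$
where the norms are the operator and Hilbert–Schmidt norms. Fix $0<b\le1$, and let $c_1=c_0\sqrt\kappa$, with $c_0$ the universal constant in (A.1) below.

**Step 1** Give unit $i$ the range
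$$b_i=\min\big[b,\ c_1\pi_0^{-1}\|H_{\cdot i}\|\{2+2\log(n/k)\}^{1/2}\big],$$
where $H_{\cdot i}$ is the $i$th column of $H$.

**Step 2** Let $\mathcal K$ be the set of positive semidefinite $n\times n$ matrices with diagonal entries at most one. Choose $K\in\mathcal K$ to maximize the design expectation of
$$\min_{|a_i|\le\delta_ib_i}\big\{(a+H^T\xi)^TK(a+H^T\xi)+\|a\|^2\big\}. \tag{3.3}$$
This is a concave maximization that does not use the realized sample.

**Step 3** Solve (3.3) for the realized sample, and set $F_i=1+a_i$.

This is a range-restricted ridge calibration (Rao and Singh, 1997) with a least favourable penalty matrix. It is related to the minimax linear weights of Hirshberg and Wager (2021), but here the worst case is taken outside the design expectation.

**Proposition 1.** *Under (C.1) and (C.2), these factors satisfy $|F_i-1|\le b$ and*
$$\sup_{u\in[-1,1]^n}E\{e^Tu-\xi^T(I-H)u\}^2+E\|a\|^2\le C\Lambda^4b^{-2}k\{1+\log(n/k)\},$$
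*where $C$ depends only on $\pi_0$ and $\kappa$.*

### 3.3 When One Set of Weights Can Replace Score Calibration

Let $\mathcal Z\subset\mathbb R^n$ consist of the vectors $(w_iv_{ij})_{i\le n}$, over all analyses and all score coordinates $j$. Its Kolmogorov width $d_k$ in the design variance is defined by
$$d_k^2=\inf_{\dim L\le k}\ \sup_{z\in\mathcal Z}V(z\mid L).$$
It depends only on first-phase data and the second-phase design.

**Theorem 2.** *Assume (C.1)–(C.3). For given values of $X_2$, harmless factors efficient for $\mathcal A$ exist if and only if some subspaces with $\dim L_n=o(n)$ satisfy*
$$\limsup_n\ \sup_{\alpha,c}\{V(h\mid L_n)-V(h-l)\}\le0. \tag{3.4}$$
*Moreover, the following are equivalent.*

*(a) $d_{k_n}\to0$ for some $k_n=o(n)$.*

*(b) For every choice of the values of $X_2$ satisfying (C.3), some harmless factors are efficient for $\mathcal A$.*

*(c) One sequence of harmless factors, computed without $X_2$ and with $\max_i|F_i-1|\to0$, is efficient for $\mathcal A$ for all such values.*

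What matters is therefore the approximate dimension of the scores, and not the number of analyses.

### 3.4 Finite-Sample Cost and Small Sampling Fractions

Rescale $\mathcal Z$ to lie in $[-1,1]^n$, and define
$$\mathcal C=\inf_F\Big\{\sup_{z\in\mathcal Z}E(e^Tz)^2+E\|a\|^2\Big\}.$$
To interpret $\mathcal C$, let an influence vector be $z+\epsilon$, where $\epsilon$ is centered noise with identity covariance, independent of the sample and the weights. Ideal calibration on $z$ leaves the error $\xi^T\epsilon$. The mean squared distance of $e^T(z+\epsilon)$ from this ideal is $E(e^Tz)^2+E\|a\|^2$.

Define the effective number of calibration constraints by
$$D=\max_K\operatorname{tr}\{\Gamma K(I+K)^{-1}\},$$
where $K$ ranges over the closed convex hull of $\{zz^T:z\in\mathcal Z\}$. This is a design-weighted, least favourable version of the degrees of freedom used in kernel quadrature (Bach, 2017).

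**Theorem 3.** *For every design, $\mathcal C\ge D$. If (C.1) and (C.2) hold, $D>0$, and the nonzero eigenvalues of $\Gamma$ are at least $\gamma\in(0,1]$, then*
$$\mathcal C\le C\gamma^{-1}D\{1+\log(n/D)\},$$
*where $C$ depends only on $\pi_0$ and $\kappa$. This bound is achieved with $1/2\le F_i\le3/2$.*

The eigenvalue condition holds for Poisson and stratified simple random sampling, of individuals or PSUs, with probabilities bounded away from zero and one.

Under (C.1) the two sample sizes have the same order. The next result shows that the second-phase size is the relevant one.

**Proposition 2.** *Consider Poisson sampling with arbitrary $\pi_i\in(0,1)$, and put $n_2=\sum_i\pi_i$. The following bounds hold for all $u\in[-1,1]^n$.*

*(i) For any factors with $E\|a\|^2<\infty$ and any integer $k\ge1$, there is a subspace $L$, not depending on $u$, with $\dim L\le k$ and*
$$\{E(e^Tu)^2\}^{1/2}\ge\{nV(u\mid L)\}^{1/2}-\{1+(n_2/k)^{1/2}\}(E\|a\|^2)^{1/2}.$$

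*(ii) For any $L$ of dimension $k$ there are design-unbiased, possibly negative, weights with $E\|a\|^2\le k$ and*
$$\{E(e^Tu)^2\}^{1/2}\le\{nV(u\mid L)\}^{1/2}+(2k)^{1/2}.$$

Thus, in mean square, weights with $E\|a\|^2=o(n_2)$ correspond to subspaces of dimension $o(n_2)$, however large $s_1$ is.

## 4 APPLICATION: Regressions Chosen from $p$ First-Phase Variables

Suppose that each analysis regresses one of $p$ first-phase variables on $q$ others and on $X_2$, where $q\ge2$ is fixed.

**Theorem 4.** *(i) Under (C.1)–(C.3), condition (a) of Theorem 2 holds for linear regressions if $p^2=o(n)$, and for logistic regressions if $p^q=o(n)$.*

*(ii) Both conditions are sharp. If $\log p=o(n)$, there are examples satisfying (C.1)–(C.3), with Bernoulli subsampling, that have the following properties.*

- *Linear models with $\liminf p^2/n>0$: asymptotically, score calibration removes all second-phase variance from the slopes of the first-phase covariates. Any harmless weights remove none of it, on average over these slopes.*
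- *Logistic models with $\liminf p^q/n>0$: no harmless weights are efficient, even for the coefficients of $X_2$ alone. This occurs with a single outcome, correctly specified regression models and an imperfect prediction.*

The linear threshold does not depend on $q$, because linear scores are quadratic in the variables. A logistic score generally contains an interaction of all $q$ covariates, even when the model has only main effects.

## 5 DISCUSSION

Harmless weights can carry the information in $o(n)$ auxiliary variables and no more. An agency can use the width of the scores, or the number $D$, to assess a proposed family of analyses before measuring $X_2$. When condition (a) fails, no harmless weighting method can guarantee the gains of score calibration. This supports releasing the first-phase predictions so that analysts can calibrate for themselves.

The results have limitations. Variables, model dimensions and, under the Type II design, PSU sample sizes are assumed bounded. Predictions are fixed given $s_1$, so the effect of fitting them in $s_2$ is not analyzed. Unstable weights can favour a larger family at the expense of other variables; Theorem 3 applies to them, but (3.1) does not. We have not studied the numerical solution of Step 2 or variance estimation, and we do not know whether the logarithm in Theorem 3 is needed.

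## SUPPLEMENTARY MATERIALS

### A.1 Proof of Proposition 1

We use Theorem 1.1 of van Handel (2025). It states that if a centered random vector $X$ satisfies $\Pr(|\lambda^TX|>x)\le2\exp(-x^2/2)$ for all unit $\lambda$ and all $x\ge0$, then $E\Psi(X)\le E\Psi(c_0g)$ for every convex $\Psi$. Here $g$ is standard Gaussian and $c_0$ is universal. By (C.2), it applies to $\xi/\sqrt\kappa$, so
$$E\Psi(\xi)\le E\Psi(c_1g)\quad\text{for every convex }\Psi. \tag{A.1}$$

*Reduction to a fixed $K$.* Put $S=\sum_ib_i^2$. Then
$$\|a\|^2\le S\le2c_1^2\pi_0^{-2}\Lambda^2k\{1+\log(n/k)\}.$$
Consider the expectation of the expression in braces in (3.3), as a function of the rule $\delta\mapsto a(\delta)$ and of $K$. It is strictly convex in the rule, on samples of positive probability, and affine in $K$. Both range over finite-dimensional compact convex sets. The minimax theorem gives a saddle point, and strict convexity shows that Steps 2 and 3 produce one. Since $uu^T\in\mathcal K$ for $u\in[-1,1]^n$, the left side of the proposition is at most
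$$S+\max_{K\in\mathcal K}E\min_{|a_i|\le\delta_ib_i}(a+H^T\xi)^TK(a+H^T\xi). \tag{A.2}$$

Write $K=\Phi\Phi^T$, where the rows $\phi_i^T$ of $\Phi$ have norm at most one. Exchanging minimum and maximum gives
$$\min_{|a_i|\le\delta_ib_i}\|\Phi^T(a+H^T\xi)\|=\max_{\|\theta\|\le1}\Big\{\xi^TH\Phi\theta-\sum_i\delta_ib_i|\phi_i^T\theta|\Big\}\le\Psi_1(\xi)+\Psi_2(\xi),$$
where
$$\Psi_1(x)=\max_{\|\theta\|\le1}\Big\{x^TH\Phi\theta-\sum_i\pi_ib_i|\phi_i^T\theta|\Big\},\qquad \Psi_2(x)=\max_{\|\theta\|\le1}\Big\{-\sum_ix_ib_i|\phi_i^T\theta|\Big\}.$$
Both functions are nonnegative and convex, so (A.1) applies to their squares.

*The term $\Psi_2$.* Removing the absolute values can only increase the increment variances of the Gaussian process defining $\Psi_2(g)$. The Sudakov–Fernique inequality therefore gives
$$E\Psi_2(g)\le E\Big\|\sum_ig_ib_i\phi_i\Big\|\le\sqrt S .$$
The function $\Psi_2$ is $\sqrt S$-Lipschitz, so $\operatorname{var}\Psi_2(g)\le S$ by the Gaussian Poincaré inequality. Hence $E\Psi_2(c_1g)^2\le2c_1^2S$.

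*The term $\Psi_1$.* Put $\omega=c_1H^Tg$ and $T_i=\operatorname{sign}(\omega_i)(|\omega_i|-\pi_ib_i)_+$. Since $\omega_if-\pi_ib_i|f|\le T_if$ for every real $f$, we have $\Psi_1(c_1g)\le\|\Phi^TT\|$. The vector $\Phi^TT$ is centered by symmetry. Its Jacobian with respect to $g$ is almost everywhere
$$c_1\Phi^T\operatorname{diag}\{1(|\omega_i|>\pi_ib_i)\}H^T.$$
Applying the Gaussian Poincaré inequality to each coordinate yields
$$E\Psi_1(c_1g)^2\le c_1^2\Lambda^2\sum_i\Pr(|\omega_i|>\pi_ib_i).$$
At most $S/b^2$ indices have $b_i=b$. For every other index, Step 1 and the Gaussian tail bound make the probability at most $k/n$. Thus $E\Psi_1(c_1g)^2\le c_1^2\Lambda^2(k+S/b^2)$. Substituting both bounds in (A.2) completes the proof. ∎

### A.2 Proof of Theorem 1(ii)

Let $k=\max(1,\dim L_n)$ and
$$\tau=b=\big[(k/n)\{1+\log(n/k)\}\big]^{1/5}\to0 .$$
Let $Q$ be the orthogonal projection onto the eigenspaces of $\Gamma$ with eigenvalues at least $\tau$. Let $P$ be the orthogonal projection onto $Q\Gamma^{1/2}L_n$. Set $H=\Gamma^{-1/2}P\Gamma^{1/2}$, where negative powers denote Moore–Penrose inverses.

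Since $P=QP$, the matrix $H$ has rank at most $k$ and norm at most $\Lambda=(\kappa/\tau)^{1/2}$, and $\Gamma^{1/2}H=P\Gamma^{1/2}$. For $u\in[-1,1]^n$,
$$E\{\xi^T(I-H)u\}^2=\|(I-P)Q\Gamma^{1/2}u\|^2+\|(I-Q)\Gamma^{1/2}u\|^2\le nV(u\mid L_n)+\tau n .$$
By Proposition 1, $E\{e^Tu-\xi^T(I-H)u\}^2\le C\kappa^2\tau n$. Because $V(u\mid L_n)\le\kappa$, the triangle inequality gives (3.2). ∎

### A.3 Proof of Theorem 1(i)

*Harmless factors are stable.* This step is an asymptotic form of the argument of Godambe and Joshi (1965). Put $s=\|e\|^2/n$ and $s_0=\operatorname{tr}(\Gamma)/n\le1/4$. Let $u$ have independent uniform signs, independent of $e$, and put $X=e^Tu/\sqrt n$. Then $E(X^2\mid e)=s$ and $E(X^4\mid e)\le3s^2$. Averaging (2.2) over $u$ gives
$$E\min(X^2,t)\le s_0+o(1)\quad\text{for every }t.$$

The Paley–Zygmund inequality gives $\Pr(X^2\ge s/2\mid e)\ge1/12$. Taking $t=r/2$, we get $\limsup_n\Pr(s>r)\le6/r$. Next use $\min(x,t)\ge x-x^2/(4t)$ on the event $\{s\le r\}$, and let $t\to\infty$ after $n\to\infty$. This gives
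$$E\{s\,1(s\le r)\}\le s_0+o(1)\quad\text{for every }r. \tag{A.3}$$

The identities $\xi_ia_i=(1-\pi_i)a_i$ and $\xi_i^2=\pi_i(1-\pi_i)+(1-2\pi_i)\xi_i$ give
$$s-s_0=\frac{\|a\|^2}{n}+\frac1n\sum_i\{2(1-\pi_i)e_i-\xi_i\}=\frac{\|a\|^2}{n}+o_p(1), \tag{A.4}$$
where the last equality uses (2.2) and Markov's inequality. The negative part of $s-s_0$ is therefore $o_p(1)$, and it is bounded. By (A.3),
$$E\{(s-s_0)_+1(s\le r)\}\le s_0\Pr(s>r)+o(1).$$
Letting $n\to\infty$ and then $r\to\infty$ shows that $s-s_0=o_p(1)$. Now (A.4) gives stability.

*A noisy copy of stable weights carries little information about the sample.* Choose positive $\epsilon_n\to0$ with $\Pr(\|a\|^2>\epsilon_n^2n)\to0$. Define
$$a'=a\,1(\|a\|^2\le\epsilon_n^2n),\qquad \tilde a=a'+\sqrt{\epsilon_n}\,g,$$
with $g$ an independent standard Gaussian vector. The mutual information between $\xi$ and $\tilde a$ is at most
$$E\,\mathrm{KL}\{N(a',\epsilon_nI)\,\|\,N(0,\epsilon_nI)\}\le\epsilon_nn/2 .$$

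We convert this into a bound on conditional means, as in Russo and Zou (2016). Let $\bar\xi=E(\xi\mid\tilde a)$. The variational formula for relative entropy and (C.2) give, for every $\lambda$,
$$\lambda^T\bar\xi-\kappa\|\lambda\|^2/2\le\mathrm{KL}\{\operatorname{law}(\xi\mid\tilde a)\,\|\,\operatorname{law}(\xi)\}.$$
Take $\lambda=\bar\xi/\kappa$ and then expectations. The matrix $M=E\bar\xi\bar\xi^T$ satisfies $\operatorname{tr}M\le\kappa\epsilon_nn$. It also satisfies $0\preceq M\preceq\Gamma$, by the law of total covariance.

*The subspace.* Let $k=\lceil n\sqrt{\epsilon_n}\rceil$, and let $M_k$ keep the $k$ largest terms of the spectral decomposition of $M$. Then $\|M-M_k\|\le\kappa\sqrt{\epsilon_n}$. The matrix $\Gamma^{-1/2}M_k\Gamma^{-1/2}$ has rank at most $k$ and eigenvalues in $[0,1]$. It is therefore dominated by the orthogonal projection $P$ onto its range. Put $L_n=\Gamma^{-1/2}\operatorname{range}(P)$. For every $u\in[-1,1]^n$,
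$$\frac{u^T(\Gamma-M)u}{n}\ge\frac{\|(I-P)\Gamma^{1/2}u\|^2}{n}-\kappa\sqrt{\epsilon_n}=V(u\mid L_n)-\kappa\sqrt{\epsilon_n}. \tag{A.5}$$

*The risk bound.* Put $G=\xi^Tu/\sqrt n$ and $\hat G=-\tilde a^Tu/\sqrt n$. Then $G-\hat G=e^Tu/\sqrt n+o_p(1)$, uniformly in $u$. Let $\bar G$ be $\hat G$ clipped to $[-\sqrt t/2,\sqrt t/2]$. Pointwise,
$$(G-\bar G)^2\le\min\{(G-\hat G)^2,t\}+4G^2\,1(G^2>t/4).$$
Since $\bar G$ is a function of $\tilde a$,
$$\frac{u^T(\Gamma-M)u}{n}=E\operatorname{var}(G\mid\tilde a)\le R_t(F,u)+4E\{G^21(G^2>t/4)\}+o(1).$$
By (C.2), the middle term on the right tends to zero as $t\to\infty$, uniformly in $n$ and $u$. Together with (A.5), this proves (3.1). ∎

### A.4 Proof of Theorem 2

*Linearization.* Suppose the factors are stable and $e^Tu=O_p(\sqrt n)$ uniformly over bounded $u$. Both properties hold for harmless factors. Uniformity here refers to the probability bounds for each $u$ or each $(\alpha,c)$.

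Let $\hat U(\beta)=n^{-1}\sum_i(\pi_i+e_i)w_iU_i(\beta)$. By (C.3), uniformly in $\alpha$,
$$\hat U(\tilde\beta)=O_p(n^{-1/2}),\qquad \hat U'(\tilde\beta)=-J+O_p(n^{-1/2}).$$
The second derivatives of $\hat U$ are bounded by a constant times $1+\|a\|/\sqrt n$. With probability tending to one, $\beta\mapsto\beta+J^{-1}\hat U(\beta)$ is thus a contraction of a small ball of fixed radius around $\tilde\beta$. Its fixed point is $\hat\beta^F$, and Taylor expansion gives
$$c^T(\hat\beta^F-\tilde\beta)=e^Th/n+o_p(n^{-1/2}). \tag{A.6}$$
For nonnegative weights this root is the only one, by concavity. The truncated risk of $\hat\beta^F$ is therefore $R_t(F,h)+o(1)$, uniformly in $(\alpha,c)$.

Score calibration uses $F_i=1-v_i^T(\sum_j\delta_jw_jv_jv_j^T)^{-1}\sum_j\xi_jw_jv_j$. These factors have both properties above, and $e^Th=\xi^T(h-l)+O_p(1)$. This proves (2.4).

*The criterion (3.4).* If harmless factors are efficient, (A.6) and Theorem 1(i) give (3.4). Conversely, if (3.4) holds, the factors of Theorem 1(ii) are harmless, and they are efficient by (A.6).

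*The equivalences.* Under (a), choose $L_n$ with $\dim L_n=o(n)$ and $\sup_{z\in\mathcal Z}V(z\mid L_n)\to0$. This choice does not involve $X_2$. Each $l$ is a combination of boundedly many members of $\mathcal Z$ with bounded coefficients. Hence, uniformly in $(\alpha,c)$,
$$V(h\mid L_n)^{1/2}\le V(h-l)^{1/2}+V(l\mid L_n)^{1/2}=V(h-l)^{1/2}+o(1).$$
Theorem 1(ii) and (A.6) give (c). Clearly (c) implies (b).

Under (b), take $X_2=X_2^*$, which satisfies (C.3). Then $l=h$, so (3.4) gives $\sup_{\alpha,c}V(h\mid L_n)\to0$. Taking $c$ proportional to a column of $J$ shows that each $z\in\mathcal Z$ is a bounded multiple of some $h$. This gives (a). ∎

### A.5 Proof of Theorem 3

For $K$ in the convex hull, $\sup_zE(e^Tz)^2\ge Ee^TKe$. Also,
$$\min_{a\in\mathbb R^n}\{(\xi+a)^TK(\xi+a)+\|a\|^2\}=\xi^TK(I+K)^{-1}\xi .$$
Taking expectations gives $\mathcal C\ge D$.

Now let $K$ attain $D$, and put $B=(I+K)^{-1}$ and $H_0=I-B$. The derivative of the objective in the direction $zz^T-K$ is nonpositive. Hence, for each $z\in\mathcal Z$,
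$$E\{\xi^T(I-H_0)z\}^2=z^TB\Gamma Bz\le\operatorname{tr}(\Gamma BKB)\le D .$$
Let $Q$ be the orthogonal projection onto the range of $\Gamma$, and put $H=QH_0$. Then $\xi^TH=\xi^TH_0$ almost surely, $\|H\|\le1$, and
$$\|H\|_{HS}^2\le\gamma^{-1}\operatorname{tr}(\Gamma H_0^2)\le D/\gamma .$$
Apply Proposition 1 with $\Lambda=1$, $b=1/2$ and $k=\min(n,D/\gamma)$. Since $D\le k\le D/\gamma$, the upper bound follows. ∎

### A.6 Proof of Proposition 2

Put $\sigma_i^2=\pi_i(1-\pi_i)$, $\zeta_i=\xi_i/\sigma_i$ and $\Pi=\operatorname{diag}(\pi_i)$.

(i) Let $A=-E\zeta a^T$. Bessel's inequality gives $\|(\Gamma^{1/2}-A)u\|^2\le E(e^Tu)^2$. Since $A_{ii}^2\le Ea_i^2$, the diagonal of $A$ contributes at most $(E\|a\|^2)^{1/2}$ to $\|Au\|$.

For fixed $i$, the variables $\delta_i\zeta_j/\sqrt{\pi_i}$, $j\ne i$, are orthonormal, and $a_i=\delta_ia_i$. Thus $\sum_{j\ne i}A_{ji}^2\le\pi_iEa_i^2$. The off-diagonal part $A^\circ$ therefore satisfies $\|A^\circ\Pi^{-1/2}\|_{HS}^2\le E\|a\|^2$.

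Let $A_k$ be a best approximation of $A^\circ\Pi^{-1/2}$ of rank at most $k$. Its error in operator norm is at most $(E\|a\|^2/k)^{1/2}$. Since $\|\Pi^{1/2}u\|^2\le n_2$, the triangle inequality proves (i) with $L=\Gamma^{-1/2}\operatorname{range}(A_k)$.

(ii) Let $P$ be the orthogonal projection onto $\Gamma^{1/2}L$. Deleting its diagonal, as in Zhao et al. (2024), set
$$F_i=1-\frac{\sigma_i}{\pi_i}\sum_{j\ne i}P_{ij}\zeta_j .$$
Then $Ea=0$ and $E\|a\|^2\le\|P\|_{HS}^2=k$. Moreover,
$$e^Tu=\zeta^T(I-P)\Gamma^{1/2}u+\sum_iP_{ii}\sigma_iu_i\zeta_i-\sum_{i\ne j}(1-\pi_i)u_iP_{ij}\zeta_i\zeta_j .$$
The first term has variance $nV(u\mid L)$. The other two together have second moment at most $\sum_iP_{ii}^2+2\sum_{i\ne j}P_{ij}^2\le2k$. ∎

### A.7 Proof of Theorem 4

(i) Denote the first-phase variables by $W_1,\dots,W_p$. Linear scores lie in the span of the pairwise products of $1,W_1,\dots,W_p,X_2^*$. Multiplication by $w_i$ does not increase the dimension, so $d_k=0$ for $k=(p+2)^2$.

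For logistic scores, the products of the outcome with the covariates lie in the same span. By (C.3), all linear predictors lie in a fixed interval. Given $\epsilon>0$, approximate expit on that interval within $\epsilon$ by a polynomial of degree $r$. The rest of the score is then within $O(\epsilon)$ of a polynomial of degree $r+1$ in $X_2^*$ and $q$ of the $W_j$. Hence $d_k=O(\epsilon)$ for $k=(p+2)^2+(r+2)^{q+1}p^q$. Letting $\epsilon\to0$ slowly gives (a).

(ii) Use Bernoulli subsampling with fixed probability $\pi\in(0,1)$ and $w_i=1$, so that $\Gamma=\pi(1-\pi)I$. Generate the units of $s_1$ independently from one of the two distributions below. In both, $X_2$ and $X_2^*$ are uniform signs with correlation $\rho\in(0,1)$, independent of all other variables.

Because $\log p=o(n)$, Hoeffding's inequality and a union bound show that the relevant sample moments and fitted coefficients converge to their population values, uniformly over the analyses. The population matrices in (C.3) are nonsingular and are the same for all analyses in each example. Thus (C.3) holds with probability tending to one.

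*A common bound.* Each example provides $N\ge c'n$ bounded variables $\chi_A$, for a fixed $c'>0$, with $E\chi_A\chi_{A'}=0$ for $A\ne A'$. Regard them as vectors in $\mathbb R^n$, and put $K=N^{-1}\sum_A\chi_A\chi_A^T$. Then
$$E\|K\|_{HS}^2=N^{-2}\sum_{A,A'}E(\chi_A^T\chi_{A'})^2=O(n^2/N+n)=O(n).$$
By Markov's inequality, we can fix realizations for which $\|K\|_{HS}^2=O(n)$ and the uniform convergence above holds.

Given harmless factors, let $P$ be the orthogonal projection onto the subspace $L_n$ of Theorem 1(i). Then
$$N^{-1}\sum_A\|P\chi_A\|^2=\operatorname{tr}(PK)\le(\dim L_n)^{1/2}\|K\|_{HS}=o(n).$$
For any vector $h$,
$$\|(I-P)h\|\,\|\chi_A\|\ge|h^T\chi_A|-\|h\|\,\|P\chi_A\| .$$
In both examples $\|\chi_A\|^2/n$ is bounded away from zero. Hence, for all but a vanishing fraction of the $A$, and uniformly over bounded $h$,
$$V(h\mid L_n)\ge\pi(1-\pi)\frac{(h^T\chi_A)^2}{n\|\chi_A\|^2}-o(1). \tag{A.7}$$

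*Linear models.* Let the $W_j$ be independent uniform signs, and put $\chi_{\{j,j'\}}=W_jW_{j'}$ for $j\ne j'$. The slope of $W_{j'}$ in any regression with outcome $W_j$ has $h=W_jW_{j'}/\pi+o(1)$. The corresponding coordinate of $v$ is $W_jW_{j'}+o(1)$. Here $l$ is the Euclidean projection of $h$ onto the auxiliary variables, so $V(h-l)\to0$.

In contrast, the right side of (A.7) tends to $(1-\pi)/\pi$, which is also the limit of $V(h)$. By (2.2), (3.1) and (A.6), the average truncated risk of these slopes tends to the direct estimator's value $(1-\pi)/\pi$, as $n\to\infty$ and then $t\to\infty$.

*Logistic models.* Let $\Pr(Y=1)=\operatorname{expit}(\beta_0)$. Given $Y$, let $W_1,\dots,W_{p-1}$ be independent signs with $\Pr(W_j=2Y-1\mid Y)=\operatorname{expit}(1)$. For each set $A$ of $q$ indices, Bayes' rule gives
$$p_A:=\Pr(Y=1\mid W_A,X_2)=\operatorname{expit}\Big(\beta_0+\sum_{j\in A}W_j\Big).$$
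Every model is thus correctly specified. With $I_0=E\{p_A(1-p_A)\}$, the coefficient of $X_2$ has
$$h=X_2(Y-p_A)/(\pi I_0)+o(1).$$

Take $\chi_A=X_2\prod_{j\in A}\{W_j-E(W_j\mid Y)\}$. These variables are orthogonal by conditional independence. Let $\sigma^2=\operatorname{var}(W_j\mid Y)$, a positive constant, and let $\Delta$ be the coefficient of $\prod_{j\in A}W_j$ in the multilinear expansion of $p_A$. Then
$$E\chi_A^2=\sigma^{2q},\qquad E\{\chi_AX_2(Y-p_A)\}=-\Delta\sigma^{2q}.$$
As $\beta_0\to-\infty$, $\Delta\exp(-\beta_0)\to(\sinh1)^q$. We can therefore fix $\beta_0$ with $\Delta\ne0$. The right side of (A.7) then tends to
$$v_0=(1-\pi)\Delta^2\sigma^{2q}/(\pi I_0^2)>0,$$
which does not depend on $\rho$.

The auxiliary variables include $X_2^*(Y-p_A)+o(1)$. Subtracting $\rho/(\pi I_0)$ times this variable from $h$ shows that
$$V(h-l)\le(1-\rho^2)(1-\pi)/(\pi I_0)+o(1).$$
For a fixed $\rho<1$ close enough to one, the limit of this bound is smaller than $v_0$. Hence (3.4) fails for the coefficients of $X_2$. ∎

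## REFERENCES

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research* 18(21), 1–38.

Bardsley, P. and Chambers, R. L. (1984). Multipurpose estimation from unbalanced samples. *Applied Statistics* 33, 290–299.

Brändén, P. and Jonasson, J. (2012). Negative dependence in sampling. *Scandinavian Journal of Statistics* 39, 830–838.

Breslow, N. E., Lumley, T., Ballantyne, C. M., Chambless, L. E. and Kulich, M. (2009). Improved Horvitz–Thompson estimation of model parameters from two-phase stratified samples: applications in epidemiology. *Statistics in Biosciences* 1, 32–49.

Cardot, H., Goga, C. and Shehzad, M.-A. (2017). Calibration and partial calibration on principal components when the number of auxiliary variables is large. *Statistica Sinica* 27, 243–260.

Chan, K. C. G. and Yam, S. C. P. (2014). Oracle, multiple robust and multipurpose calibration in a missing response problem. *Statistical Science* 29, 380–396.

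Chauvet, G. and Goga, C. (2022). Asymptotic efficiency of the calibration estimator in a high-dimensional data setting. *Journal of Statistical Planning and Inference* 217, 177–187.

Chen, T., Slone, J., Amorim, G., Shaw, P. A., Shepherd, B. E. and Lumley, T. (2026). Generalized raking and stabilized weights for regression modeling in two-phase samples. arXiv:2605.15802.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association* 87, 376–382.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Annals of Mathematical Statistics* 36, 1707–1722.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* 119, 2934–2946.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

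Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics* 11, 286–295.

Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Lu, Y. and Wang, L. (2026). Improving efficiency of regression analyses by integrating data from population-representative surveys: a model-assisted calibration approach. arXiv:2606.31381.

Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. *International Statistical Review* 55, 191–202.

Rao, J. N. K. and Singh, A. C. (1997). A ridge-shrinkage method for range-restricted weight calibration in survey sampling. *Proceedings of the Section on Survey Research Methods*, American Statistical Association.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proceedings of AISTATS*.

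Särndal, C.-E. (2007). The calibration approach in survey theory and practice. *Survey Methodology* 33, 99–119.

Ta, T., Shao, J., Li, Q. and Wang, L. (2020). Generalized regression estimators with high-dimensional covariates. *Statistica Sinica* 30, 1135–1154.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

Wang, L. (2023). Using model-assisted calibration methods to improve efficiency of regression analyses with two-phase samples under complex survey designs. arXiv:2312.08530.

Zhao, S., Wang, X., Liu, L. and Zhang, X. (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.
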